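# Size Lower Bounds for Row-Wise and Linear Differentially Private Publishing of Social Network Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Community detection and influence ranking in a social network depend on the top eigenvectors of its adjacency matrix $A$. Ahmed, Jin and Liu proposed to preserve these eigenvectors privately by publishing a narrow matrix $AP+Q$, where $P$ is a random projection and $Q$ is noise. We study how small such a publication can be. Our lower bounds cover all one-round schemes that encode each row separately, and all linear sketches over a finite abelian group with additive noise. We assume public shared randomness and $(\epsilon,\delta)$-differential privacy for edges, with $\epsilon\le1$ and $\delta\le1/n$.

For constant $\epsilon$, recovering the two communities of an $n$-node block model of degree $C\sqrt n\le d\le cn$ takes $\Theta(n^2/d)$ bits in both classes. Without privacy, $O(n\log^2n)$ bits suffice. We also sharpen the bound of Ahmed, Jin and Liu on the error of the top eigenspace. For two eigenvectors and a wide range of eigenvalues, the sharper bound is optimal in both classes, up to factors logarithmic in $n$ and $1/\delta$. Finally, if $Q$ is i.i.d. Gaussian and privacy holds on all graphs, even a secret $P$ of arbitrary distribution needs $\Omega(n/(d\log n))$ columns to recover the communities.

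## 1 Introduction

### 1.1 Background and Motivation

The operator of a social network who wants to share its graph must protect individual links and keep the release small. Adding noise to every entry of the adjacency matrix protects the links, but it turns a sparse graph into $n^2$ numbers.

Ahmed, Jin and Liu [1] addressed both needs by publishing the $n\times m$ matrix $\widehat A=AP+Q$, with Gaussian $P$ and Gaussian noise $Q$ of variance $\sigma^2$. Their stated bound on the squared error of the top $k$ eigenvectors is

$$\frac{16\sigma^2n}{(\lambda_k-\lambda_{k+1})^2}+\frac{32\,T_k}{\lambda_k^2},\qquad T_k=\sum_{i>k}\lambda_i^2. \tag{1}$$

Their mechanism has two useful properties. It is *row-wise*, so each user can compute her own part. It is also *linear*, so it can be updated as edges arrive and leave.

### 1.2 Problem Statement

The second term of (1) contains no privacy parameter. It appears to be a weakness of dense projections, because non-private graph sketches approximate the whole Laplacian with polylogarithmically many bits per node [2, 3]. We ask whether a better private encoding, keeping at least one of the two properties, can remove this term.

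### 1.3 Limitations of Prior Art

When a user's entire record is protected, private reports can generally be compressed to a few bits at little cost [4, 5]. These results do not apply when only single entries of a row are protected. In that setting, randomized response can be compressed to $O(\epsilon d)$ bits for a node of degree $d$ [6]. Known lower bounds for locally private graph analysis concern accuracy [8, 9, 10]. We know of no earlier superlinear size bound for privately preserving a constant number of graph eigenvectors in either class.

One obstacle is that both endpoints see each edge. Arguments that need independent inputs therefore do not apply, as emphasized in [10].

### 1.4 Proposed Approach

Suppose an edge is present with a small probability $p$. A private report can raise this probability only by a constant factor. We show that, as a result, only an $O(p)$ fraction of the report's information about the edge passes to any other private view of that edge.

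We use this fact twice. The community label of an endpoint is a private view of the edge, so each published bit says little about the labels. The report of the other endpoint is also a private view, so shared edges do not help. For linear sketches, we let part of the graph act as noise and compare the sketch with one of an unstructured random graph.

### 1.5 Validation of Proposed Approach

We test the lower bounds against explicit schemes and apply them to the two tasks studied in [1], clustering and the discovery of influential nodes. All results are proved, and we report no experiments.

### 1.6 Key Contributions

We make three contributions, for $\epsilon\le1$ and $\delta\le1/n$.

First, we prove that a private row-wise or linear publication of $B$ bits, with public shared randomness, carries only about $Bd/n$ bits about the communities of a block model (Theorem 1). For constant $\epsilon$ and $C\sqrt n\le d\le cn$, the optimal size is therefore $\Theta(n^2/d)$ (Corollary 4.1). At the low end of this range, privacy raises the size from $O(n\log^2n)$ to $\Theta(n^{3/2})$.

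Second, we show that the tail $T_k$ in (1) can be replaced by $T_k/m+\lambda_{k+1}^2$ when error is measured between subspaces (Theorem 3). For $k=2$, neither class can improve the resulting bound by more than logarithmic factors, over the range of eigenvalues in Theorem 4.

Third, we show that with i.i.d. Gaussian noise and privacy on all graphs, a secret projection of any distribution still needs $\Omega(n/(d\log n))$ columns for clustering (Theorem 2 and Corollary 4.1).

## 2 Related Work

### 2.1 Differential Privacy

Duchi et al. [11] bound the information carried by a private report, and Lemma 3.1(a) is of their type. Combining a strong data processing inequality with the chain rule is the method of Zhang et al. [12] and Braverman et al. [13] for distributed estimation. In our setting the contraction exists only because of privacy, and the inputs overlap. Our random-order chain rule is the argument behind the area theorem of coding theory [14].

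Privacy is known to increase the memory needed for some streaming problems. Dinur et al. [15] show this under cryptographic assumptions, and Epasto et al. [16] show it unconditionally for user-level privacy. Li and Woodruff [17] bound the dimension of non-private sketches for the operator norm of real matrices. For graphs, sampling and sparse recovery give much smaller sketches [2, 3].

### 2.2 Differential Privacy in Social Networks

The mechanism of [1] builds on the noisy projections of Kenthapadi et al. [18]. A curator who may compute arbitrarily on the whole graph can obtain smaller errors for incoherent eigenvectors [19] or bounded degrees [20]. Those algorithms are neither row-wise nor linear.

Hehir et al. [7] show that edge flipping permits clustering at degrees above $\sqrt n$, and Vishwanath and Hehir [8] prove related lower bounds. Our proof also yields this degree threshold, but our subject is size. The parity scheme in Section 4.2 uses noisy sketches over $\mathbb F_2$, as Pagh and Stausholm [21] did for counting distinct elements.

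## 3 The Size of a Differentially Private Graph Publication

This section defines the schemes, states the results and then proves them. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $n$ is sufficiently large. Information is measured in nats, and $\|\cdot\|$ is the Euclidean or spectral norm.

A *scheme* draws a public seed $R$, independent of the graph, and outputs $Y$. The seed does not count toward the size.

**Definition 3.1.** A scheme is *$(\epsilon,\delta)$-private* if, for all graphs $A,A'$ differing in one edge and all events $S$,
$$\Pr\nolimits_A[(R,Y)\in S]\le e^\epsilon\Pr\nolimits_{A'}[(R,Y)\in S]+\delta.$$

**Definition 3.2.** A scheme is *row-wise* if $Y=(Y_1,\dots,Y_n)$, where $Y_i$ is computed from $R$, the row $A_i$, and independent coins of node $i$. Each $Y_i$ is written in a prefix-free code. The size $B$ is the expected total length on the input distribution under discussion.

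A scheme is *linear* of size $B$ if $Y=\sum_eA_eg_e+Q$ in an abelian group with at most $2^B$ elements, where $e$ ranges over pairs of nodes. The group, the elements $g_e$ and the law of $Q$ may depend on $R$. Given $R$, the noise $Q$ is independent of $A$.

The privacy argument of [1] conditions on $P$, so $P$ may serve as the seed. Algorithm 1 is a finite-precision version of their mechanism. It is both row-wise and linear, and has size $O(nm\log n)$.

> **Algorithm 1:** $\widehat A=\texttt{Publish}(A,m,\sigma)$
>
> 1. Draw a public matrix $P\in\{\pm1\}^{n\times m}$ uniformly.
> 2. Draw each entry of $Q\in\mathbb R^{n\times m}$ independently from $\mathcal N(0,m\sigma^2)$ and round it to the nearest integer.
> 3. Output $AP+Q$ modulo $2n^2+1$, with entries represented in $[-n^2,n^2]$.

Our hard inputs have the following form.

**Definition 3.3.** Fix $0<p\le1/3$, a *core* $K\subseteq[n]$, and a set $F$ of *free pairs*, none of which lies inside $K$. A *planted graph* has i.i.d. mean-zero labels $x_i\in\{-1,0,1\}$. Given the labels, each free pair $ij$ is an edge independently with probability $p(1+x_ix_j/2)$. Two core nodes are adjacent exactly when their labels agree, and there are no other edges.

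The *block model* of degree $d=pn$ is the case where $K=\emptyset$ and every pair is free.

### 3.1 Theoretical Analysis

#### 3.1.1 Theoretical Limit on Published Information

**Theorem 1.** *Let $0<\epsilon\le1$. On a planted graph, every $(\epsilon,\delta)$-private row-wise or linear scheme of size $B$ satisfies*
$$I(x;Y\mid R,x_K)\le Cp\,\min\{B,\ \epsilon^2p|F|\}+C\delta|F|\,p\ln(1/p).$$

For $\delta\le1/n$, the last term is at most $Cnp\ln(1/p)$, a small fraction of $n$ when $p$ is small. Conveying $\Omega(n)$ bits about the labels then requires $B=\Omega(n/p)$.

The next theorem treats a projection that is not published.

**Theorem 2.** *Let $P$ be a real $n\times m$ matrix of any distribution, with $m\le n/\ln^2n$. Let $Q$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, where $\sigma>0$ and $P,Q,A$ are independent. Suppose that $\widehat A=AP+Q$, released without $P$, is $(1,1/n)$-private on all graphs. Then, on a planted graph with $p\ge1/n$,*
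$$I(x;\widehat A\mid P,x_K)\le Cp\,nm\ln n.$$

#### 3.1.2 Theoretical Limit on Eigenvector Approximation

Order the eigenvalues of $A$ by decreasing absolute value, and assume $|\lambda_k|>|\lambda_{k+1}|$. Let $\Pi$ project onto the first $k$ eigenvectors. The error of an estimate $\widehat\Pi$ is $\mathcal E=\|\Pi-\widehat\Pi\|$. For $k=2$, this is at most twice the largest error of an individual unit eigenvector, so our lower bound also holds for the measure used in [1].

**Theorem 3.** *Let $0<\epsilon\le1$, $0<\delta<1$, $\sigma=2\sqrt{\ln(2/\delta)}/\epsilon\le n$ and $Ck\le m\le n$. Then Algorithm 1 is $(\epsilon,\delta)$-private. With probability at least $0.9$, the projector onto the top $k$ left singular vectors of $\widehat A$ satisfies*
$$\mathcal E^2\le C\,\frac{\sigma^2n+T_k/m+\lambda_{k+1}^2}{\lambda_k^2}.$$

This upper bound uses standard tools, and its error analysis also applies to the Gaussian $P$ of [1]. Its role is to match the following lower bound.

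**Theorem 4.** *Let $0<\epsilon\le1$, $\delta\le1/n$ and $b\ge1$. Let $r$ be an integer with $\max\{n/b^2,\sqrt n/\epsilon\}\le r\le n/2$. There is a distribution on $n$-node graphs such that the following holds for $k=2$. For every $(\epsilon,\delta)$-private row-wise or linear scheme of size at most $nb$, and every estimate $\widehat\Pi(R,Y)$, with probability at least $1/2$ we have $\lambda_1,\lambda_2\in[r/3,2r/3]$, $|\lambda_3|\le r/10$, and*
$$\mathcal E^2\ge c\,\frac{n/\epsilon^2+T_2/b+\lambda_3^2}{\lambda_2^2}.$$

Algorithm 1 uses $b=O(m\log n)$ bits per node. The two bounds therefore differ only by factors logarithmic in $n$ and $1/\delta$.

#### 3.1.3 Proof of Theorem 1

Let $X$ be a random bit, and let $V$ have law $\nu_0$ or $\nu_1$ according to the value of $X$. We call $V$ an *$(\epsilon,\delta)$-view* of $X$ if both integrals in
$$\Delta_\epsilon(V)=\int(d\nu_1-e^\epsilon d\nu_0)_++\int(d\nu_0-e^\epsilon d\nu_1)_+$$
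are at most $\delta$. This is the usual privacy condition for one bit. Post-processing does not increase either integral. If $Z$ is independent of $X$, then $\Delta_\epsilon(Z,V)$ is the average over $z$ of $\Delta_\epsilon(V\mid Z=z)$.

**Lemma 3.1.** *Let $X\sim\mathrm{Ber}(q)$ with $0<q\le1/2$, let $U$ and $V$ be independent given $X$, and put $\ell=\ln(e/q)$. Then*

*(a) $I(X;V)\le Cq\,(\epsilon^2+\ell\,\Delta_\epsilon(V))$ for $0<\epsilon\le2$;*

*(b) $I(U;V)\le Cq\,I(X;V)+Cq\ell\,(\Delta_2(U)+\Delta_2(V))$.*

*Proof.* Let $\nu$ be the law of $V$, and put $t=d\nu_1/d\nu-1$. Define $s$ in the same way for $U$. Then $-1\le t\le1/q-1$, $\mathbb E_\nu|t|\le2$, and $d\nu_0/d\nu=1-qt/(1-q)$.

Relative to the product of its marginals, $(U,V)$ has density
$$q(1+s)(1+t)+(1-q)\Big(1-\frac{qs}{1-q}\Big)\Big(1-\frac{qt}{1-q}\Big)=1+\frac{q\,st}{1-q}\le\frac1q.$$
Put $\phi(y)=(1+y)\ln(1+y)-y\ge0$. Taking expectations under the product of the marginals,
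$$I(X;V)=q\,\mathbb E\phi(t)+(1-q)\,\mathbb E\phi\Big(\frac{-qt}{1-q}\Big),\qquad I(U;V)=\mathbb E\phi\Big(\frac{q\,st}{1-q}\Big).$$
On $[-1,1/q-1]$ we have $\phi(y)\le\min\{y^2,\ell|y|\}$. On $[-1,13]$ we have $\phi(y)\ge y^2/28$, since $\phi''(y)=1/(1+y)$.

Let $\rho=e^\epsilon-1$. Because $|t|\,d\nu\le|d\nu_1-d\nu_0|$ and $d\nu\ge\min\{d\nu_0,d\nu_1\}$, we get $\mathbb E(|t|-\rho)_+\le\Delta_\epsilon(V)$. Hence
$$\mathbb E\big[|t|;\ |t|>2\rho\big]\le2\Delta_\epsilon(V). \tag{2}$$

For (a), the integrand of $I(X;V)$ is at most $2qt^2\le8q\rho^2$ where $|t|\le2\rho$. Elsewhere it is at most $2q\ell|t|$, and (2) applies.

For (b), take $\epsilon=2$, so that $2\rho<13$. The region $|s|,|t|\le13$ contributes at most
$$Cq^2\,\mathbb E[t^2;\ |t|\le13]\le Cq^2\,\mathbb E\phi(t)\le Cq\,I(X;V).$$
Elsewhere the integrand is at most $2q\ell|s||t|$. By independence and (2), that region contributes at most $8q\ell(\Delta_2(U)+\Delta_2(V))$. ∎

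We now extend this to many bits. Write $\zeta=\delta p\ln(1/p)$.

**Lemma 3.2.** *Let $a_1,\dots,a_N$ be independent bits with means in $[p/2,3p/2]$, and let $Z$ be independent of $a$. Assume that the pairs $(a_j,U_j)$ are independent given $Z$, and that $V$ is independent of $U$ given $(a,Z)$. For each $j$, assume that $(Z,U_j)$ is a $(2,\delta)$-view of $a_j$ and that $(Z,V,a_{-j})$ is an $(\epsilon,\delta)$-view of $a_j$, where $\epsilon\le2$. Put $\iota_j=I(a_j;V\mid Z,U_{<j})$. Then*
$$I(U;V\mid Z)\le Cp\sum_j\iota_j+CN\zeta,\qquad\sum_j\iota_j\le I(a;V\mid Z),\qquad\iota_j\le C(\epsilon^2p+\zeta).$$

*Proof.* By the chain rule, $I(U;V\mid Z)=\sum_jI(U_j;V\mid Z,U_{<j})$. The variable $(Z,U_{<j})$ is independent of $a_j$. Conditioned on it, $U_j$ and $V$ are independent given $a_j$, so Lemma 3.1(b) applies.

We can generate $U_{<j}$ from $(Z,a_{<j})$ with fresh coins. Thus $(Z,V,U_{<j})$ is a post-processing of $(Z,V,a_{<j})$, and is an $(\epsilon,\delta)$-view of $a_j$. Both $\Delta_2$ terms therefore average to at most $2\delta$, which gives the first claim.

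The same post-processing gives $\iota_j\le I(a_j;V\mid Z,a_{<j})$, and these terms sum to $I(a;V\mid Z)$. The last claim is Lemma 3.1(a) applied to the view $(Z,V,U_{<j})$. ∎

Labels are private views of edges. To see this, fix $x_i$ and let $ij\in F$. Then $A_{ij}\sim\mathrm{Ber}(p)$. Given $A_{ij}=1$ or $A_{ij}=0$, the density of $x_j$ relative to its prior is, respectively,
$$1+\frac{x_ix_j}2\qquad\text{or}\qquad1-\frac p{1-p}\cdot\frac{x_ix_j}2. \tag{3}$$
Both densities lie in $[1/2,3/2]$, so $x_j$ is a $(2,0)$-view of $A_{ij}$.

For a node $i$, let $a=(A_{ij})_{j:\,ij\in F}$, and let $n_i$ be its length, so that $\sum_in_i=2|F|$. Given $x_i$, the pairs $(a_j,x_j)$ are independent. In particular, $a$ is i.i.d. $\mathrm{Ber}(p)$ and independent of $x_i$.

**Row-wise schemes.** Put $\xi_i=x_K$ if $i\in K$, and $\xi_i=x_i$ otherwise. Row $i$ is a function of $(a,\xi_i)$. The chain rule gives
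$$I(x;Y\mid R,x_K)=\sum_iI(x;Y_i\mid R,x_K,Y_{<i})\le\sum_iI(Y_i;x,Y_{-i}\mid R,\xi_i).$$
For $i\notin K$, the inequality uses $I(Y_i;x_i\mid R)=0$.

Let $A^-$ record all pairs outside $a$. Given $(R,x)$, it is independent of $Y_i$. The $i$th summand is therefore at most
$$I(Y_i;x\mid R,\xi_i)+I(Y_i;Y_{-i}\mid R,x,A^-). \tag{4}$$
We apply Lemma 3.2 to each term, with $Z=R$ and $V=Y_i$. In both cases, privacy of the scheme makes $(R,Y_i,a_{-j})$ an $(\epsilon,\delta)$-view of $a_j$.

For the first term, fix $\xi_i$ and take $U_j=x_j$. If $i\in K$, these $j$ lie outside $K$, so their labels are still random. The hypotheses hold by (3). The remaining labels are independent of $(R,a,U,Y_i)$ and contribute nothing.

For the second term, fix $(x,A^-)$ and take $U_j=Y_j$. The only undetermined entry of row $j$ is now $a_j$. Hence the pairs $(a_j,Y_j)$ are independent given $R$, and privacy makes $(R,Y_j)$ an $(\epsilon,\delta)$-view of $a_j$. Reports of nodes with $ij\notin F$ depend only on $R$ and their own coins, and contribute nothing.

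Since $Y_i$ depends on the input only through $A_i$, both $I(a;Y_i\mid R,\xi_i)$ and $I(a;Y_i\mid R,x,A^-)$ are at most $I(A_i;Y_i\mid R)$. Averaging over the fixed values and summing (4), we obtain
$$I(x;Y\mid R,x_K)\le Cp\min\Big\{\sum_iI(A_i;Y_i\mid R),\ \epsilon^2p|F|\Big\}+C|F|\zeta. \tag{5}$$
Finally, $\sum_iI(A_i;Y_i\mid R)\le\sum_iH(Y_i\mid R)\le B\ln2$.

**Linear schemes.** The labels are independent, so
$$I(x;Y\mid R,x_K)\le\sum_{i\notin K}I(x_i;Y\mid R,x_{-i}).$$
Fix $i\notin K$. Generate each free pair $jl$ that avoids $i$ as follows. With probability $1/2$ it is *hidden*, and $A_{jl}\sim\mathrm{Ber}(p)$. Otherwise it is *exposed*, and $A_{jl}\sim\mathrm{Ber}(p(1+x_jx_l))$. This gives the correct law. Let $\mathcal H$ be the set of hidden pairs.

Given $(R,x_{-i})$, the set $\mathcal H$ and the exposed values are independent of $x_i$. Conditioning on them can only increase the information. We may then subtract the exposed and core edges from $Y$, which leaves
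$$Y'=\sum_ja_jg_{ij}+\sum_{e\in\mathcal H}A_eg_e+Q.$$
The exposed values are independent of $(x_i,Y')$ given $(R,\mathcal H,x_{-i})$. Also, $x_i$ is independent of $(R,\mathcal H,Y')$. Hence
$$I(x_i;Y\mid R,x_{-i})\le I(x;Y'\mid R,\mathcal H)=I(x_{-i};Y'\mid R,\mathcal H,x_i).$$

Now $Y'$ is the output of the scheme on a subgraph, so it is private. Fix $x_i$ and apply Lemma 3.2 with $Z=(R,\mathcal H)$, $V=Y'$ and $U_j=x_j$. This gives the bound $Cp\sum_j\iota_j+Cn_i\zeta$, with $\iota_j\le C(\epsilon^2p+\zeta)$. It remains to show that the $\iota_j$, summed over all $i$ and $j$, total $O(B)$.

Let $G$ be a graph with i.i.d. $\mathrm{Ber}(p)$ entries on $F$ and no other edges. Let $Y^0$ be the output of the scheme on $G$. For $S\subseteq F\setminus\{e\}$, define
$$f_e(S)=I(G_e;Y^0\mid R,G_S).$$
This is nondecreasing in $S$, because the entries of $G$ are independent. Let $h_e$ be its mean over a uniformly random $S$.

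We claim that $\iota_j\le h_{ij}$. By (3), both conditional laws of $x_l$ are at least half its prior. We can therefore generate $x_l$ from $a_l$ by tossing a fair coin. On tails we draw from the prior, and on heads we draw from a law depending on $a_l$. Let $D$ be the set of $l\ne j$ with heads. Then $U_{<j}$ is a post-processing of $(D,a_D)$, so
$$\iota_j\le I(a_j;Y'\mid R,\mathcal H,D,a_D).$$
Let $S$ consist of the exposed pairs and the pairs $il$ with $l\in D$. This is a uniformly random subset of $F\setminus\{ij\}$. Subtracting the exposed entries of $G$ from $Y^0$ reproduces the joint law of $(a,Y')$ given $(R,\mathcal H)$. The right side is thus $\mathbb Ef_{ij}(S)=h_{ij}$, as claimed.

To sum the $h_e$, give the free pairs independent uniform times $\tau_e\in[0,1]$. Applying the chain rule in that order,
$$B\ln2\ge I(G;Y^0\mid R)=\sum_e\mathbb Ef_e(\{e':\tau_{e'}<\tau_e\})\ge\frac12\sum_eh_e.$$
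The last step restricts to $\tau_e\ge1/2$ and uses monotonicity. Each pair arises from at most two nodes $i$, so the $\iota_j$ total at most $4B\ln2$. ∎

#### 3.1.4 Proof of Theorem 2

We show that each row stays private when $P$ is revealed. Rescale so that $\sigma=1$. For $\mu\ge0$, let
$$\psi(\mu)=\sup_S\big\{\Pr[\mathcal N(\mu,1)\in S]-e\Pr[\mathcal N(0,1)\in S]\big\}.$$
For $\mu>0$, the supremum is attained by the half-line above $1/\mu+\mu/2$. Thus $\psi$ is nondecreasing and $\psi(1)>0$. With $\rho=2/\ln n$, the Gaussian tail bound gives $\psi(2\rho)=o(1/n)$.

Fix $i\ne j$. Consider the star with center $j$ whose leaves are all nodes other than $i$ and $j$, with or without the extra edge $ij$. Let $u$ be the average of the published rows of these $n-2$ leaves. Then $u-P_j\sim\mathcal N(0,I_m/(n-2))$, so $\|u-P_j\|\le\rho$ except with probability $o(1/n)$.

Put $\mu=\|u\|-\rho$, and consider the observable event
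$$\mu>0\quad\text{and}\quad\langle\widehat A_i,u\rangle/\|u\|>1/\mu+\mu/2.$$
Given $(P,u)$, the statistic is a unit-variance Gaussian. Without the edge, its mean is $0$. With the edge, its mean is at least $\mu$ whenever $\|u-P_j\|\le\rho$, and in that case $\mu\ge\|P_j\|-2\rho$. Applying privacy to this event gives
$$\mathbb E\,\psi\big((\|P_j\|-2\rho)_+\big)\le2/n. \tag{6}$$

On any graph, changing $A_{ij}$ shifts $\widehat A_i$ by $\pm P_j$. Split this shift into pieces of length $(\|P_j\|-2\rho)_+$ and at most $2\rho$. Chaining the two inequalities and averaging over $P$ shows that $(P,\widehat A_i)$ is $(2,\delta')$-private, with $\delta'=2/n+e\psi(2\rho)\le3/n$. The proof of (5) used only the privacy of each $(R,Y_i)$, with $\epsilon\le2$. So (5) holds with $R=P$ and $\delta=3/n$.

Let $J=\{j:\|P_j\|>2\}$. By (6), $\mathbb E|J|\le2/\psi(1)$. The entries of $A_i$ outside $J$ contribute a vector of norm at most $2n$. The capacity bound for the Gaussian channel gives
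$$I(A_i;\widehat A_i\mid P)\le\mathbb E|J|\ln2+\frac m2\ln(1+4n^2)\le Cm\ln n.$$
Substitute this into (5). The remaining term is at most $Cnp\ln(1/p)\le Cnp\ln n$. ∎

#### 3.1.5 Proof of Theorem 3

One edge changes $AP$ by $\sqrt{2m}$ in Frobenius norm. Gaussian noise gives $(\epsilon,\delta)$-privacy once its standard deviation exceeds the sensitivity times $\sqrt{2\ln(1.25/\delta)}/\epsilon$ [22, Theorem A.1]. Our choice of $\sigma$ meets this condition. Since $AP$ is integral, rounding and reduction are post-processing.

For the error we need a standard perturbation bound. Write $s_k$ for the $k$th singular value.

**Lemma 3.3.** *If $Z$ has rank $k$, the projectors onto the top $k$ left singular vectors of $Z$ and of $Z+E$ differ in norm by at most $2\|E\|/s_k(Z)$.*

*Proof.* Call the projectors $\Pi_0$ and $\Pi_1$. Their ranks are equal, so $\|\Pi_0-\Pi_1\|=\|(I-\Pi_1)\Pi_0\|$. Moreover,
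$$s_k(Z)\|(I-\Pi_1)\Pi_0\|\le\|(I-\Pi_1)Z\|\le s_{k+1}(Z+E)+\|E\|\le2\|E\|.\qquad∎$$

We also use two known facts, each of which holds with probability at least $0.99$.

- For a fixed matrix $M$, and $P$ with $m$ columns of i.i.d. signs or standard Gaussians, $\|MP\|\le C(\|M\|_F+\sqrt m\|M\|)$ [23, Theorem 3.2].
- An $N\times k$ matrix with $N\ge k$ and independent isotropic rows of bounded subgaussian norm has all singular values in $\sqrt N\pm C\sqrt k$ [24, Theorem 5.39].

With probability $1-o(1)$, no entry of $AP+Q$ wraps around. Write $\widehat A=Z+E$ with $Z=A\Pi P$ and $E=A(I-\Pi)P+Q$.

Apply the second fact to $P^\top$ times an orthonormal basis of the range of $\Pi$. It shows that $Z$ has the same range as $\Pi$, and that $s_k(Z)\ge|\lambda_k|\sqrt m/2$. It also gives $\|Q\|\le C\sigma\sqrt{mn}$, since rounding adds at most $\sqrt{mn}/2$ and $\sigma\ge1$. By the first fact,
$$\|E\|\le C\big(\sqrt{T_k}+\sqrt m\,|\lambda_{k+1}|+\sigma\sqrt{mn}\big).$$
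Lemma 3.3 completes the proof. ∎

#### 3.1.6 Proof of Theorem 4

We use two more known results.

**Lemma 3.4** ([25, Theorem 5.2]). *If an $n$-node graph has independent edges of probability at most $q$, where $nq\ge\ln n$, then $\|A-\mathbb EA\|\le C\sqrt{nq}$ with probability at least $1-1/n$.*

**Lemma 3.5** (Fano's inequality). *Suppose that every fixed guess succeeds with probability at most $e^{-\kappa}$ under the prior of the labels outside $K$. Then a guess computed from $(R,Y,x_K)$ succeeds with probability at most $(I(x;Y\mid R,x_K)+\ln2)/\kappa$.*

Take uniform $\pm1$ labels and a core $K$ of size $r$. Let $L=[n]\setminus K$, and let $F$ consist of all pairs between $K$ and $L$. For a small absolute constant $c_0$, set
$$p=c_0\max\Big\{\frac1b,\frac1{\epsilon\sqrt r}\Big\},\qquad\eta=p\sqrt{n/r}.$$
The assumptions give $p\le c_0$ and $\eta\le c_0$, while $pr$ and $\eta r$ tend to infinity with $n$. In this proof, $C$ and $O(\cdot)$ do not depend on $c_0$. Theorem 1 yields
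$$I(x;Y\mid R,x_K)\le Cc_0\ln(1/c_0)\,n. \tag{7}$$

Let $W$ be the $L\times K$ block of $A$. Its mean given the labels is $\overline W=p(\mathbf1\mathbf1^\top+x_Lx_K^\top/2)$. By Lemma 3.4 and the Chernoff bound, with probability at least $0.9$,
$$|\mathbf1^\top x_K|\le10\sqrt r,\qquad\|W-\overline W\|\le C\sqrt{pn},\qquad\|W\|_F^2\le2pnr. \tag{8}$$
Assume (8). Since $\sqrt{pn}=\eta r/\sqrt{pr}$, we have $\|W\|\le2\eta r$.

Let $Z$ be the rank-two matrix with an all-ones block on each of the two cliques in the core, and zeros elsewhere. Then $\|A-Z\|\le3\eta r$ and $\|A-Z\|_F^2\le5pnr$. Therefore
$$|\lambda_{1,2}-r/2|\le3\eta r+5\sqrt r,\qquad|\lambda_3|\le3\eta r,\qquad T_2\le5pnr.$$
These bounds give the stated eigenvalue ranges. By the choice of $p$, they also give
$$n/\epsilon^2+T_2/b+\lambda_3^2\le(c_0^{-2}+5c_0^{-1}+9)\,\eta^2r^2.$$
It now suffices to show that (8) and $\mathcal E\le\eta/20$ hold together with probability at most $0.4$.

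Let $v$ be the unit vector equal to $x_K/\sqrt r$ on $K$ and to zero on $L$. It lies in the range of $Z$, and that range is supported on $K$. By Lemma 3.3, $\|\Pi v-v\|\le C\eta$, and the rows of $\Pi$ indexed by $L$ form a matrix of norm at most $C\eta$.

We compute $(A\Pi v)_L$ in two ways, measuring errors in Euclidean norm. The rows of $A$ indexed by $L$ are $(W,0)$, so
$$(A\Pi v)_L=\frac{Wx_K}{\sqrt r}+O(\eta^2r)=\frac{p\sqrt r}2\,x_L+O(\sqrt{pn}+\eta^2r).$$
The identity $A\Pi=\frac r2\Pi+\Pi(A-\frac r2I)\Pi$ gives
$$(A\Pi v)_L=\frac r2(\Pi v)_L+O\big(\eta(\eta r+\sqrt r)\big).$$
Comparing the two, for small $c_0$ and large $n$,
$$\Big\|(\Pi v)_L-\frac\eta{\sqrt n}x_L\Big\|\le C\eta\Big(\eta+\frac1{\sqrt{pr}}\Big)\le\frac\eta{20}.$$

If also $\mathcal E\le\eta/20$, then $(\widehat\Pi v)_L$ is within $\eta/10$ of $\eta x_L/\sqrt n$. Its signs then differ from $x_L$ in at most $n/100$ places. These signs are computed from $(R,Y,x_K)$. Since $|L|\ge n/2$, Hoeffding's inequality shows that a fixed guess is this accurate with probability at most $e^{-n/5}$. By Lemma 3.5 and (7), the event has probability at most $0.4$ when $c_0$ is small. ∎

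## 4 Results for Two Applications

### 4.1 Graph Model

We use the block model with $\ln n\le d\le cn$, and assume $0<\epsilon\le1$ and $\delta\le1/n$. By Lemma 3.4, with probability $1-o(1)$,
$$\|A-M\|\le C\sqrt d,\qquad M=p\,(\mathbf1\mathbf1^\top+xx^\top/2). \tag{9}$$

### 4.2 Spectral Clustering

Take uniform $\pm1$ labels. A publication *recovers the communities* if, with probability at least $2/3$, it yields a labeling that is correct on 90% of the nodes, up to a global sign.

**Corollary 4.1.**

*(i) A private row-wise or linear scheme that recovers the communities has size at least $cn^2/d$, and exists only if $d\ge c\sqrt n/\epsilon$. A private secret projection with i.i.d. Gaussian noise needs $m\ge cn/(d\ln n)$.*

*(ii) If $d\ge C\sqrt n/\epsilon$, an $(\epsilon,0)$-private scheme that is both row-wise and linear recovers them with size $O(n^2/(\epsilon^2d))$.*

*(iii) A non-private scheme that is both row-wise and linear recovers them with size $O(n\log^2n)$.*

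*Proof.* A fixed labeling succeeds with probability at most $2e^{-0.32n}$. By Lemma 3.5, recovery requires $\Omega(n)$ information about $x$. Theorems 1 and 2 now give (i). If $m>n/\ln^2n$, the bound on $m$ already holds because $d\ge\ln n$.

Both upper bounds use a standard rounding step. Suppose that a matrix $M'$ with at most $n$ rows has just two distinct rows, at distance $D$, each occurring at least $n/3$ times. Suppose also that $\|X-M'\|\le\tau$.

The best rank-two approximation of $X$ is within $2\tau$ of $M'$ in spectral norm, hence within $4\tau$ in Frobenius norm. Replacing its rows by their optimal 2-means centers gives a matrix within $8\tau$ of $M'$ in Frobenius norm. All but $256\tau^2/D^2$ rows are then less than $D/2$ from their true values. Such rows have different centers whenever their true values differ. So at most $256\tau^2/D^2$ rows are misplaced, provided this number is below $n/3$.

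For (ii), let $s=\lfloor1/(8p)\rfloor$ and $m=\lceil C_1/(\epsilon^2p)\rceil$, with $C_1$ a large constant. Fix disjoint sets $S_1,\dots,S_m$ of $s$ nodes each. The assumption on $d$ ensures $ms\le n/100$. Each node $i$ outside these sets publishes
$$Y_{il}=\sum_{j\in S_l}A_{ij}+Q_{il}\pmod 2,\qquad l=1,\dots,m,$$
with independent $Q_{il}\sim\mathrm{Ber}(1/(1+e^\epsilon))$. An edge affects at most one bit, so the scheme is $(\epsilon,0)$-private.

Given $x$, the signs $X_{il}=(-1)^{Y_{il}}$ are independent, with means
$$M'_{il}=\theta\prod_{j\in S_l}(1-2p-px_ix_j)=\theta\mu\,e^{-\beta x_iv_l}.$$
Here $v_l=\sum_{j\in S_l}x_j$ and $\theta=\tanh(\epsilon/2)\ge\epsilon/3$, while
$$\mu=((1-p)(1-3p))^{s/2}\ge\tfrac12,\qquad\beta=\tfrac12\ln\frac{1-p}{1-3p}\ge p.$$

By Chebyshev's inequality, $\sum_lv_l^2\ge ms/2$ with probability at least $0.9$. In that case the two rows of $M'$ satisfy $D^2\ge\theta^2p^2\sum_lv_l^2\ge cC_1$. Lemma 3.4, applied to the bits $Y_{il}$ as a bipartite graph, gives $\|X-M'\|\le C\sqrt n$. Both communities have at least $n/3$ reporting nodes with probability $1-o(1)$. For large $C_1$, rounding therefore misplaces at most $n/100$ reporting nodes.

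For (iii), use the seed to keep each pair with probability $(\ln n)/d$. The kept edges form a block model of degree $\ln n$, whose maximum degree is at most $10\ln n$ with probability $1-o(1)$. Each node publishes the syndrome of its kept row under a binary BCH code correcting that many errors. This takes $O(\log^2n)$ bits and determines the kept graph. By (9) for that graph, rounding misplaces $O(n/\ln n)$ nodes. ∎

The projection of [1] is nearly optimal on this model. With high probability $\lambda_2=(1/2+o(1))d$, $|\lambda_3|=O(\sqrt d)$ and $T_2\le2nd$. Theorem 3 thus gives a small constant error with $m=O(n/d)$ whenever $d\ge C\sigma\sqrt n$. Rounding $X=\widehat\Pi$, with $M'$ the projector onto the span of $\mathbf1$ and $x$, recovers the communities.

The lower bound also applies to cuts. By (9), a bisection with sign vector $y$ cuts
$$\frac{nd}4\Big(1-\frac{\langle x,y\rangle^2}{2n^2}\Big)+o(nd)$$
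edges. Any bisection that cuts at most $1.1$ times the minimum plus $nd/100$ therefore recovers the communities. Finding one from a private linear sketch requires $\Omega(n^2/d)$ bits. Hence the near-linear cut sketches of [2] have no private counterpart with a public seed, even if additive error $n^{2-\gamma}$ is allowed for a fixed $\gamma>0$.

### 4.3 Influential Node Analysis

The principal component centrality used in [1] scores node $i$ by the norm of row $i$ of $A\Pi$. Take $k=2$. Let each label be $0$ with probability $1/2$, and $+1$ or $-1$ with probability $1/4$ each.

**Corollary 4.2.** *Suppose that, with probability at least $2/3$, a publication yields a set of $\lfloor n/2\rfloor$ nodes containing 80% of the $\lfloor n/2\rfloor$ most central nodes. Then the lower bounds of Corollary 4.1(i) apply to it.*

*Proof.* By (9), $\|A\Pi-M\|_F^2\le Cd$. With probability $1-o(1)$, every row of $M$ has squared norm $p^2n(1+x_i^2/8+o(1))$. The two score levels are thus at least $0.05p\sqrt n$ apart. At most $Cd/(p^2n)=o(n)$ actual scores differ from their level by more than $0.02p\sqrt n$.

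The most central half therefore agrees with $\{i:x_i\ne0\}$ up to $o(n)$ nodes. A successful output predicts at least 79% of the independent fair bits $|x_i|$. By Hoeffding's inequality and Lemma 3.5, this requires $\Omega(n)$ information about $x$, and Theorems 1 and 2 apply as before. ∎

## 5 Conclusion

The tail term in the bound of Ahmed, Jin and Liu can be made to shrink with the number of projections, but no private row-wise or linear scheme with a public seed can remove it. For constant $\epsilon\le1$, $\delta\le1/n$ and $C\sqrt n\le d\le cn$, clustering the block model takes $\Theta(n^2/d)$ bits in both classes, although $O(n\log^2n)$ bits suffice without privacy.

Some restriction on the scheme is necessary, since a curator could compute a private clustering and publish only its $n$ labels. Our bounds do not cover interactive protocols, or secret shared randomness beyond the setting of Theorem 2. We also leave open the logarithmic gap between Theorems 3 and 4.
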